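\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{Feasible Subgradient Methods on Arbitrary Convex Bodies:\\ a Near-Optimal Trade-Off between Processors and Rounds\\ at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a convex function with values in $[0,1]$ that is defined only on a known convex body in $\R^n$. A randomized method is proposed which makes $K$ subgradient queries per round, all at feasible points. For $1/n\le\eps\le1/2$ it reaches accuracy $\eps$ in $\tO(n/(\eps K)+\sqrt{n/\eps})$ rounds, whatever the shape of the body. At fixed accuracy $\eps\le1/4$ and for polynomially bounded $K$ we prove a lower bound that matches up to logarithms. Thus the worst-case speed-up is nearly linear up to $\sqrt n$ processors and stops there. For stochastic programs with convex scenario functions in $[0,1]$, the method keeps the same $\tO(\sqrt{n/\eps})$ rounds while using a nearly optimal number $\tO(n/\eps^2)$ of scenarios. Finally, on a box with one budget constraint, the classical exact penalty minimizes $\ell_\infty$-Lipschitz convex functions to fixed accuracy in $\tO(n^{1/6})$ rounds, whereas every method with polynomially many feasible queries needs $\Omega(\sqrt n/\ln n)$ rounds. Only oracle calls and rounds are counted.
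\end{abstract}

\section{Introduction}\label{intro}

An exact penalty function replaces a constrained problem by an unconstrained one with the same solutions. The classical penalties \cite{Zangwill} call the objective at infeasible points. This is impossible if the objective exists only on the feasible set $C$, as happens with simulation outputs and recourse functions. The projective penalty $f(\pi_C(x))+Md_C(x)$, studied by Norkin \cite{Norkin} and by Galvan, Sciandrone and Lucidi \cite{GSL}, avoids such calls and keeps all local and global minima. Here $\pi_C$ is the projection on $C$ and $d_C$ is the distance to $C$. One purpose of this penalty is to make smoothing methods applicable to constrained and stochastic problems \cite{Norkin,NPK}. Equality of the solution sets does not tell us how much of the power of smoothing remains when only feasible points may be evaluated.

For nonsmooth convex problems, a principal proven benefit of smoothing is parallel speed-up. Sequentially, a bounded convex function on an $n$-dimensional convex body can be minimized to fixed accuracy with $O(n)$ subgradients, and this order is optimal \cite{NY,BGP}. Nemirovski \cite{Nem} asked how many rounds are needed if $K$ queries can be made at once, and proved a lower bound of about $n^{1/3}$ on the cube; see also \cite{DG}. For Euclidean Lipschitz functions on a ball, Gaussian smoothing gives $\tO(n^{1/4}/\eps)$ rounds \cite{DBW} and $\tO(n^{1/3}\eps^{-2/3})$ rounds \cite{BJLLS}, the latter also with nearly optimal total work \cite{ReSQue}. The second bound extends to the cube \cite{CGJS}. A lower bound of about $\sqrt n$ holds on the ball at accuracy about $n^{-1/4}$ \cite{BJLLS}.

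These upper bounds are tied to particular geometries. For a general convex body the ratio of circumradius to inradius may equal $n$ even after the best affine change of variables, and the Euclidean bounds then give nothing below $n$. We know of no published bound sublinear in $n$ for this general problem.

Here we determine, up to logarithms, the trade-off between processors and rounds for the general problem at fixed accuracy. The results are as follows.

\begin{itemize}
\item On every convex body, for convex objectives with values in $[0,1]$ and $1/n\le\eps\le1/2$, a randomized feasible method needs $\tO(n/(\eps K)+\sqrt{n/\eps})$ rounds. No Lipschitz condition is used (Theorem~\ref{main}).
\item With exact subgradients, $n/\eps$ may be replaced by the mirror descent bound of any strongly convex prox-function in any norm (Theorem~\ref{mirror}).
\item At fixed $\eps\le1/4$ and for polynomially bounded $K$, the worst-case number of rounds is $n/K+\sqrt n$ up to logarithms. One method attains the optimal number of queries and the optimal number of rounds together (Theorem~\ref{tradeoff}).
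\item For stochastic programs, $1/n\le\eps\le1/20$ and $K\le\sqrt n\,\eps^{-3/2}$, the worst-case number of rounds is $n/(\eps^2K)$ up to logarithms (Theorem~\ref{stochastic}).
\item Forbidding infeasible evaluations can raise the number of rounds from $n^{1/6}$ to $n^{1/2}$, up to logarithms. So no penalty computed from one feasible evaluation can always match the classical one (Theorem~\ref{separation}).
\end{itemize}

Several ingredients are borrowed. Querying at running averages is due to Nesterov and Shikhman \cite{NS}; see also \cite{Cutkosky}. Multiplicative weights on a convex body go back to Cover \cite{Cover}. Reuse of Gaussian queries through likelihood ratios comes from \cite{BJLLS,ReSQue}. Our movement estimate adapts the one for the Steiner point \cite{BKLLS,Sellke}, and such estimates were recently applied to sequential convex optimization in \cite{MG,Loginov}. The geometric input consists of the mean-width bounds of Bizeul and Klartag \cite{BK} and E.~Milman \cite{Milman}. The new step is to construct centers that have both small regret and total movement $\tO(n)$ at the relevant scale. Long stretches of their running averages can then be predicted and queried in advance.

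Section~\ref{method} describes and validates the method, and Section~\ref{prox} gives its variant with a prox-function. Section~\ref{lower} proves the lower bounds. Section~\ref{stoch} treats stochastic programs. Section~\ref{kirsz} draws consequences for exact penalties and Lipschitz extension. Section~\ref{concl} discusses limitations.

\section{The feasible averaging method}\label{method}

Consider the problem
\begin{equation}\label{problem}
f(x)=\E\,\phi(x,\omega)\to\min_{x\in C},
\end{equation}
where $C\subset\R^n$, $n\ge2$, is a known convex body (a compact convex set with interior points), and each $\phi(\cdot,\omega):C\to[0,1]$ is convex and lower semicontinuous. Let $x^*$ be a minimizer and $f^*=f(x^*)$. We are given $s\in[0,1]$ such that
\[
|\phi(x^*,\omega)-f^*|\le s\quad\text{almost surely}.
\]
The value $s=1$ is always admissible. For an \emph{exact oracle}, where $\phi=f$, we take $s=0$.

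A \emph{query} at $y\in C$ draws a fresh independent $\omega$ and returns $\phi(y,\omega)$ and a subgradient $g(y,\omega)$, both jointly measurable. Equivalently, it returns the affine function
\[
\ell(x)=\phi(y,\omega)+\langle g(y,\omega),x-y\rangle\le\phi(x,\omega),\qquad x\in C.
\]
Our method queries only interior points, where subgradients exist.

A \emph{feasible method with $K$ processors} makes at most $K$ queries in $C$ per round. They may depend on earlier rounds and on internal randomness. Computation between rounds is not counted. The method \emph{reaches accuracy $\eps$} if it returns $x\in C$ with $f(x)\le f^*+\eps$ with probability at least $2/3$.

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $t_+=\max\{t,0\}$. The symbol $\tO$ hides a factor $c\ln^c(n/\eps)$ with an absolute constant $c$.

The problem is affinely invariant. So we assume that $C$ is \emph{isotropic}: the uniform distribution on $C$ has mean zero and identity covariance. Let $\|x\|_C=\inf\{t>0:x\in tC\}$, and let $p_C(x)=x/\max\{1,\|x\|_C\}$ be the projection toward the origin, as in \cite{Norkin}.

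\begin{proposition}\label{geometry}
\cite[(10), (11), Corollary 1.7]{BK}, \cite{Milman}. (Gaussian vectors and isotropic bodies). An isotropic convex body $C$ contains the unit Euclidean ball centered at the origin, and for an absolute constant $c_0$,
\[
\E\|G\|_C\le c_0\ln n,\qquad \E\max_{x\in C}\langle G,x\rangle\le c_0\,n\ln^2n .
\]
\end{proposition}

Let $1/n\le\eps\le1/2$. The parameters of the method are
\begin{gather*}
\kappa=\frac{\eps}{10},\qquad \eta=\frac{\kappa}{8(s+\kappa)},\qquad N=\left\lceil\frac{c_1n\ln^2(n/\eps)}{\eta\kappa}\right\rceil,\qquad A=\kappa N,\\
D=3\ln(nN),\qquad \sigma=\frac1{c_0\ln n+D},\qquad H=n\ln N+2c_0n\ln^2n+D+1,\\
\rho=\sqrt{\eps n}+3D^2,\qquad m=\min\left\{K,\left\lceil\frac{A\sigma}{2D\rho}\right\rceil\right\}.
\end{gather*}
Here $N$ is the number of steps and $m$ is the number of steps attempted in one round. Since $\ln N\le\ln c_1+O(\ln(n/\eps))$, we can fix the absolute constant $c_1$ so large that $D\ge3$ and
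\begin{equation}\label{constants}
H+D\le\eta\kappa N,\qquad 2e^{-D^2/2}\le\kappa,\qquad (nN+D)e^{-D^2/2}\le1 .
\end{equation}
The gauge $\|\cdot\|_C$ is $1$-Lipschitz by Proposition~\ref{geometry}, so Gaussian concentration gives
\begin{equation}\label{inside}
\mathbb P\{\sigma G\notin\intr C\}\le e^{-D^2/2}.
\end{equation}

After $i$ steps the method holds two convex functions $U_i,V_i$ on $C$. The function $V_i$ defines a potential $\Psi_i$ and the next \emph{center} $z_{i+1}$:
\begin{equation}\label{potential}
\psi_i(\theta)=-\ln\int_Ce^{\langle\theta,x\rangle-V_i(x)}dx,\qquad \Psi_i=\E\,\psi_i(G),\qquad z_{i+1}=-\E\,\nabla\psi_i(G).
\end{equation}
These expectations are over $G$ only. The vector $-\nabla\psi_i(\theta)$ is the barycenter of the probability measure $\mu_{i,\theta}$ on $C$ with density proportional to $e^{\langle\theta,x\rangle-V_i(x)}$. Hence $z_{i+1}\in C$. Put $S_i=z_1+\dots+z_i$.

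Ideally, step $i$ would query the point $(A\sigma G+S_i)/(A+i)$. The algorithm predicts $S_i$ by assuming that the center stays still, and corrects the error afterwards by a likelihood ratio.

\medskip
\noindent{\it The algorithm for a given level $\tau\in[0,1]$.}

{\it Initialization.} Set $U_0=V_0=0$ and $S_0=0$.

{\it Queries of a round.} Suppose that $r<N$ steps have been made. For $i=r+1,\dots,\min\{r+m,N\}$ draw fresh standard Gaussian vectors $G_i$ and set
\[
\widehat S_i=S_r+(i-r)z_{r+1},\qquad y_i=\frac{A\sigma G_i+\widehat S_i}{A+i}.
\]
Query in parallel those $y_i$ that lie in $\intr C$. Denote the answers by $\ell_i$.

{\it Steps of a round.} Take these indices $i$ in increasing order. If $|z_i-z_{r+1}|>\rho$, \emph{interrupt} the round: discard the unread answers and start a new round. Otherwise make step $i$. Compute
\[
v_i=\frac{S_i-\widehat S_i}{A\sigma},\qquad w_i=\exp\left(\langle v_i,G_i\rangle-|v_i|^2/2\right),
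\]
and put
\[
h_i=\begin{cases}w_i(\ell_i-\tau+s)_+,&\text{if } w_i\le2\text{ and }\sigma(G_i-v_i)\in\intr C,\\ 0,&\text{otherwise.}\end{cases}
\]
Then update
\begin{equation}\label{update}
V_i=\max\{V_{i-1}+\eta(h_i-s-\kappa),\,U_{i-1}\},\qquad U_i=\max\{U_{i-1},\,V_i-D\}.
\end{equation}

{\it Output.} After $N$ steps return $\widehat x=(A\,\E p_C(\sigma G)+S_N)/(A+N)$.
\medskip

The function $h_i$ is well defined. Indeed,
\begin{equation}\label{recenter}
y_i=\frac{A\sigma(G_i-v_i)+S_i}{A+i},
\end{equation}
so $y_i$ was queried whenever $\sigma(G_i-v_i)\in\intr C$. Each $h_i$ is convex and $0\le h_i\le4$ on $C$. The interruption rule ensures that $|S_i-\widehat S_i|\le(m-1)\rho$, and therefore
\begin{equation}\label{shift}
|v_i|\le\frac1{2D}.
\end{equation}

Let $\mathcal F_i$ be generated by the data read in the first $i$ steps. Then $z_i$, $S_i$, $\widehat S_i$ and $v_i$ are $\mathcal F_{i-1}$-measurable. The pair $(G_i,\omega_i)$ used in step $i$ is independent of $\mathcal F_{i-1}$, because no decision depends on unread data. (If $y_i$ is not queried, let $\omega_i$ be an unused independent scenario.) Put
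\[
\bar h_i=\E[h_i(z_i)\mid\mathcal F_{i-1}].
\]

The first lemma says that the center can move far only when the potential grows. The floor $U_i$ in (\ref{update}) preserves this property in the presence of noise.

\begin{lemma}\label{movement}
(Movement of the centers). For $0\le i\le j\le N$,
\[
\Psi_j-\Psi_i\ge-D,\qquad |z_{j+1}-z_{i+1}|\le D(\Psi_j-\Psi_i+D)+1 .
\]
\end{lemma}
\begin{proof}
By (\ref{update}), the functions $U_i$ increase with $i$, and $0\le U_i\le V_i\le U_i+D$. Since $4\eta\le1$, also $V_i\le V_{i-1}+1$. Hence
\begin{equation}\label{sandwich}
V_i-D\le V_j\le V_i+nN .
\end{equation}
Thus $\Delta=\psi_j-\psi_i+D$ takes values in $[0,nN+D]$, which gives the first claim. Its gradient is bounded, and Gaussian integration by parts yields
\[
z_{i+1}-z_{j+1}=\E\,\nabla\Delta(G)=\E[G\Delta(G)].
\]
For a unit vector $e$,
\[
\E[\langle e,G\rangle\Delta(G)]\le D\,\E\Delta(G)+(nN+D)\,\E(\langle e,G\rangle-D)_+ .
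\]
The last expectation is at most $e^{-D^2/2}$, so (\ref{constants}) completes the proof.
\end{proof}

\begin{lemma}\label{value}
(The value at the output). In every run,
\[
f(\widehat x)\le\tau-s+3\kappa+\frac1N\sum_{i=1}^N\bar h_i .
\]
\end{lemma}
\begin{proof}
For an auxiliary independent $G$ put
\[
x_i(G)=\frac{A\,p_C(\sigma G)+S_i}{A+i}\in C,\qquad e_i(G)=(A+i)f(x_i(G)).
\]
Fix $i\ge1$ and condition on $\mathcal F_{i-1}$. We have $(A+i)x_i=(A+i-1)x_{i-1}+z_i$, so convexity gives $e_i-e_{i-1}\le f(z_i)\le1$.

Suppose that $\sigma G\in\intr C$, and let $\ell$ be the answer to a query at $x_i(G)$. It equals $\phi(\cdot,\omega)$ at $x_i$ and does not exceed it at $x_{i-1}$. Therefore
\[
e_i-e_{i-1}\le\E_\omega\left[(A+i)\ell(x_i)-(A+i-1)\ell(x_{i-1})\right]=\E_\omega\,\ell(z_i).
\]

Let $\mathcal G$ be the event that $\sigma G\in\intr C$ and $\langle v_i,G\rangle+|v_i|^2/2\le\ln2$. By (\ref{shift}), the second condition can fail only if $\langle v_i,G\rangle>1/2$, which has probability at most $e^{-D^2/2}$. So (\ref{constants}) and (\ref{inside}) give $\mathbb P(\mathcal G^c)\le\kappa$.

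Under the law of $G_i$ reweighted by $w_i$, the vector $G_i-v_i$ is standard Gaussian. In view of (\ref{recenter}),
\[
\bar h_i=\E_{G,\omega}\left[\mathbf 1_{\mathcal G}\,(\ell(z_i)-\tau+s)_+\right].
\]
Consequently
\[
\E_G(e_i-e_{i-1})\le\bar h_i+(\tau-s)\mathbb P(\mathcal G)+\mathbb P(\mathcal G^c)\le\bar h_i+\tau-s+2\kappa .
\]
Sum over $i$. It remains to use $e_0\le A=\kappa N$ and Jensen's inequality, which gives $Nf(\widehat x)\le(A+N)f(\widehat x)\le\E_Ge_N$.
\end{proof}

\begin{lemma}\label{budget}
(Total growth of the potential). If $\tau\ge f^*$, then with probability at least $1-2/N$,
\begin{equation}\label{good}
\Psi_N-\Psi_0\le H,\qquad \sum_{i=1}^N\bar h_i\le(s+4\kappa)N .
\end{equation}
\end{lemma}
\begin{proof}
We first bound $V_N(x^*)$. Since $\tau\ge f^*$,
\[
0\le h_i(x^*)\le\min\{w_i,2\}\,(\phi(x^*,\omega_i)-f^*+s).
\]
The right side is at most $4s$ and has conditional mean at most $s$. By Hoeffding's lemma, the variables $\xi_i=\eta(h_i(x^*)-s-\kappa)$ satisfy
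\[
\E[e^{\xi_i}\mid\mathcal F_{i-1}]\le e^{-\eta\kappa+2\eta^2s^2}\le1 .
\]
So, except with probability $N^2e^{-D}\le1/N$, every sum of consecutive $\xi_i$ is at most $D$. On this event, induction in (\ref{update}) shows that $U_i(x^*)=0$ and
\[
V_i(x^*)=\max_{0\le j\le i}(\xi_{j+1}+\dots+\xi_i)\le D .
\]

The function $V_N$ is convex and lies between $0$ and $N$. Hence $V_N\le D+1$ on $x^*+(C-x^*)/N$. Restricting the integral in (\ref{potential}) to this set, whose volume is $N^{-n}$ times that of $C$, we obtain
\[
\psi_N(\theta)-\psi_0(\theta)\le n\ln N+D+1+\max_{x,x'\in C}\langle\theta,x-x'\rangle .
\]
Proposition~\ref{geometry} now gives the first inequality in (\ref{good}).

For the second one we use
\begin{equation}\label{exp}
e^{-\eta t}\le1-\eta(1-2\eta)t,\qquad 0\le t\le4 .
\end{equation}
By (\ref{update}) and (\ref{exp}),
\[
\psi_i(\theta)-\psi_{i-1}(\theta)+\eta(s+\kappa)\ge-\ln\int e^{-\eta h_i}d\mu_{i-1,\theta}\ge\eta(1-2\eta)\int h_i\,d\mu_{i-1,\theta}.
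\]
Average over $\theta=G$, apply Jensen's inequality to $h_i$, and sum. This gives
\[
(1-2\eta)\sum_ih_i(z_i)\le(s+\kappa)N+H/\eta .
\]
Again by (\ref{exp}), each variable $\exp(\eta(1-2\eta)\bar h_i-\eta h_i(z_i))$ has conditional mean at most $1$. Thus, except with probability $e^{-D}\le1/N$,
\begin{equation}\label{martingale}
(1-2\eta)\sum_i\bar h_i\le\sum_ih_i(z_i)+D/\eta .
\end{equation}
With (\ref{constants}) we get $(1-2\eta)^2\sum_i\bar h_i\le(s+2\kappa)N$. Finally, $(1-2\eta)^{-2}\le1+8\eta$ because $\eta\le1/8$, and $8\eta(s+2\kappa)\le2\kappa$.
\end{proof}

\begin{theorem}\label{main}
(Parallel speed-up on an arbitrary convex body). Let $1/n\le\eps\le1/2$ and $K\ge1$. Under the assumptions stated for problem (\ref{problem}), a randomized feasible method with $K$ processors reaches accuracy $\eps$ in
\[
\tO\left(\frac{n(s+\eps)}{\eps^2K}+\sqrt{\frac n\eps}\right)
\]
rounds. The hidden factor does not depend on $C$ or $\phi$.
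\end{theorem}
\begin{proof}
Run the algorithm with $\tau\ge f^*$ and suppose that (\ref{good}) holds. Lemma~\ref{value} gives $f(\widehat x)\le\tau+7\kappa$.

Every round makes at least one step, and at most $\lceil N/m\rceil$ rounds are not interrupted. If a round is interrupted after steps $r+1,\dots,r'$, then $|z_{r'+1}-z_{r+1}|>\rho$. Since $\rho\ge3D^2$, Lemma~\ref{movement} implies
\[
\Psi_{r'}-\Psi_r\ge\frac{\rho-1-D^2}{D}\ge\frac{\rho}{2D}\ge D .
\]
In any other round the potential falls by at most $D$. So the number $J$ of interruptions satisfies $J\rho/(2D)\le H+D\lceil N/m\rceil$, and the number of rounds is at most
\[
R=2\lceil N/m\rceil+2DH/\rho .
\]
Now $N/m\le N/K+2D\rho/(\kappa\sigma)$. The quantities $D$, $1/\sigma$ and $H/n$ are $\tO(1)$. Since $\eps n\ge1$, we have $\sqrt{\eps n}\le\rho\le\tO(\sqrt{\eps n})$. Hence $R=\tO(N/K+\sqrt{n/\eps})$, which is the asserted order.

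The level is found by bisection. We keep numbers $\tau_-\le\tau_+$ and a point $x\in C$ such that
\[
\tau_-\le f^*,\qquad f(x)\le\tau_++9\kappa .
\]
Initially $\tau_-=0$, $\tau_+=1$, and $x$ is arbitrary. Run the algorithm at the midpoint $\tau$ for at most $R$ rounds. If it finishes, estimate $f(\widehat x)$ by the mean of $N$ queried values, which takes $\lceil N/K\rceil$ rounds. If the run finishes and the estimate is at most $\tau+8\kappa$, set $\tau_+=\tau$ and $x=\widehat x$. Otherwise set $\tau_-=\tau$.

Both inequalities are preserved unless the estimate errs by more than $\kappa$, or $\tau\ge f^*$ and (\ref{good}) fails. These events have total probability at most $2e^{-2N\kappa^2}+2/N$, where $N\kappa^2\ge0.8c_1\ln^2(n/\eps)$. After $\lceil\log_2(1/\kappa)\rceil$ trials, $\tau_+-\tau_-\le\kappa$ and so $f(x)\le f^*+10\kappa$. For large $c_1$ the overall failure probability is below $1/3$.
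\end{proof}

\begin{remark}
Choose $K$ to balance the two terms. Then $\tO(\sqrt{n/\eps})$ rounds suffice, with a total of $\tO(n/\eps)$ exact queries or $\tO(n/\eps^2)$ stochastic ones. The method needs neither a penalty coefficient nor a Lipschitz constant.
\end{remark}

\section{The variant of the method with a prox-function}\label{prox}

In a favorable geometry, mirror descent \cite{NY} needs far fewer than $n/\eps$ subgradients. Its query count can be kept as well.

\begin{theorem}\label{mirror}
(Parallel speed-up of the mirror descent bound). Let the oracle in (\ref{problem}) be exact, and let its subgradients satisfy $\|g\|_*\le L$, where $\|\cdot\|_*$ is dual to some norm $\|\cdot\|$. Let $\chi:C\to[0,\Theta]$ be a known continuous function, $1$-strongly convex with respect to $\|\cdot\|$. Put $B=\max\{1,L^2\Theta\}$. For $1/n\le\eps\le1/2$, a randomized feasible method with $K$ processors reaches accuracy $\eps$ in
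\[
\tO\left(\frac{B}{\eps^2K}+\sqrt{\frac n\eps}\right)
\]
rounds.
\end{theorem}
\begin{proof}
If $B>n$, apply Theorem~\ref{main}. Otherwise take $s=0$ and $\eta=\kappa n/(2B)$, and keep the formulas for the other parameters. For large $c_1$ we have (\ref{constants}) and also $8D\le\kappa N$. Replace (\ref{update}) and the definition of $\psi_i$ by
\[
V_i=V_{i-1}+\eta h_i,\qquad \psi_i(\theta)=\min_{x\in C}\left\{V_i(x)+\frac n\Theta\chi(x)-\langle\theta,x\rangle\right\}.
\]
The minimizer $b_i(\theta)\in C$ is unique and continuous in $\theta$, and $\nabla\psi_i=-b_i$. Now $0\le h_i\le2$ and $2\eta\le n$, so (\ref{sandwich}) holds. Lemmas~\ref{movement} and~\ref{value} therefore remain valid. It suffices to check (\ref{good}) for $\tau\ge f^*$.

In that case $h_i(x^*)=0$ for all $i$. Hence $\Psi_N\le n$, while $\Psi_0\ge-c_0n\ln^2n$. So $\Psi_N-\Psi_0\le H$.

The function $h_i$ is $2L$-Lipschitz. With $b=b_{i-1}(\theta)$, strong convexity gives
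\[
\psi_i(\theta)-\psi_{i-1}(\theta)\ge\min_{x\in C}\left\{\eta h_i(x)+\frac n{2\Theta}\|x-b\|^2\right\}\ge\eta h_i(b)-\frac{2\eta^2L^2\Theta}{n}\ge\eta(h_i(b)-\kappa).
\]
Averaging over $\theta=G$ and summing, we get $\sum_ih_i(z_i)\le\kappa N+H/\eta\le2\kappa N$. The proof of (\ref{martingale}) applies with $1/8$ in place of $\eta$. Except with probability $1/N$ it gives
\[
\tfrac34\sum_i\bar h_i\le2\kappa N+8D\le3\kappa N .
\]
This proves (\ref{good}). The count of rounds and the bisection are unchanged, with $f(\widehat x)$ now found by one query.
\end{proof}

\begin{example}
(The simplex). On the standard simplex take the $\ell_1$-norm, $L=1$, and the entropy prox-function, so that $B=O(\ln n)$. The method uses $\tO(\eps^{-2})$ subgradients in $\tO(\sqrt{n/\eps})$ rounds for $1/n\le\eps\le n^{-1/3}$. At $\eps=n^{-1/2}$ this is about $n^{3/4}$ rounds, against about $n$ for mirror descent and for cutting planes.
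\end{example}

\section{The case of linear constraints with positive coefficients}\label{lower}

The lower bounds hold already on the sets
\[
C_k=\Big\{x\in[0,1]^n:\ \sum\nolimits_jx_j\le k\Big\}.
\]
They belong to the class for which \cite{Norkin} finds the radial projection in closed form. The objectives in this section are maxima of finitely many affine functions. The oracle is exact and returns the gradient of the first active function in a fixed order.

We use a chain of shifted linear functions, as in \cite{Nem}. In \cite{BJLLS} such a chain is shielded by an additional term of the objective. Here the boundary of the feasible set does the shielding, and the bound holds at constant accuracy.

\begin{lemma}\label{rounds}
(A lower bound on rounds). Let $k\le\sqrt n/2$ be a positive integer, $b=\lceil\log_2(4kK)\rceil$, and $T=\lfloor k/b\rfloor\ge2$. Consider convex functions on $\R^n$ that are $1$-Lipschitz in $\ell_\infty$ and map $C_k$ into $[0,1]$. A feasible method on $C_k$ with $K$ processors that reaches accuracy $1/4$ for all of them needs at least $T$ rounds.
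\end{lemma}
\begin{proof}
Let $I_1,\dots,I_T$ be independent lists, each consisting of $b$ independent uniform indices from $\{1,\dots,n\}$. Put $a_t=1-t/(2T)$ and
\[
f_t(x)=\max\Big\{0,\ \max_{r\le t}\,\max_{j\in I_r}(a_r-x_j)\Big\},\qquad f=f_T .
\]
This $f$ belongs to the class. The indicator vector of the union of the lists lies in $C_k$, so $f^*=0$.

Say that $x\in C_k$ \emph{passes} list $t$ if $x_j\ge1/(2T)$ for all $j\in I_t$. At most $2Tk\le n/2$ coordinates of $x$ are that large. Hence a point chosen independently of $I_t$ passes it with probability at most $2^{-b}$.

If $x$ does not pass list $t$, then
\[
f_t(x)>a_t-\frac1{2T}\ge\frac14 .
\]
Since $x\ge0$, every affine function from a later list is at most $a_t-1/(2T)$ at $x$. So $f=f_t$ near $x$, and the oracles for $f$ and $f_t$ agree at $x$.

Fix the random seed of a method with $T-1$ rounds, and regard its output as a query of round $T$. Run the method with the oracle for $f_t$ in round $t$. The queries of round $t$ then depend only on $I_1,\dots,I_{t-1}$. With probability at least $1-TK2^{-b}\ge3/4$, no query of any round $t$ passes list $t$. On this event the run coincides with the true run on $f$, and the output has value above $1/4$. Averaging over the seed, we find a fixed $f$ on which the method fails with probability at least $3/4$.
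\end{proof}

The next fact is known \cite{NY,BGP}. We include a short proof.

\begin{lemma}\label{queries}
(A lower bound on queries). A feasible method that reaches accuracy $1/4$ for all continuous convex $f:[0,1]^n\to[0,1]$ needs more than $(n-1)/5$ queries.
\end{lemma}
\begin{proof}
Let $f(x)=\max_j|x_j-\beta_j|$ with $\beta$ uniform in $\{0,1\}^n$; each term is affine on the cube. Process the queries one at a time. For a query $x$, order the undisclosed coordinates by decreasing $|x_j-1/2|$, breaking ties by index. Disclose their $\beta_j$ until one has $|x_j-\beta_j|\ge1/2$, or none is left. The disclosed bits determine the answer, and on average at most two new bits are disclosed.

After $Q$ queries, at least two bits remain hidden except with probability $2Q/(n-1)$. A successful output determines $\beta$. So the success probability is at most $1/4+2Q/(n-1)$, which is below $2/3$ if $Q\le(n-1)/5$.
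\end{proof}

\begin{theorem}\label{tradeoff}
(The trade-off between processors and rounds). Fix $0<\eps\le1/4$ and $q\ge1$. Let $R(n,K)$ be the least number of rounds in which, on every convex body in $\R^n$, some randomized feasible method with $K$ processors reaches accuracy $\eps$ for all problems (\ref{problem}) with an exact oracle. For all sufficiently large $n$ and $1\le K\le n^q$,
\[
c'\left(\frac nK+\frac{\sqrt n}{\ln n}\right)\le R(n,K)\le c''\left(\frac nK+\sqrt n\right)\ln^cn .
\]
Here $c$ is absolute, and $c',c''>0$ depend only on $\eps$ and $q$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{main}. For the lower bound take the larger of the bounds in Lemma~\ref{queries} and in Lemma~\ref{rounds} with $k=\lfloor\sqrt n/2\rfloor$.
\end{proof}

\section{Optimality for stochastic programming problems}\label{stoch}

For stochastic programs the number of scenarios is nearly optimal in $\eps$ as well as in $n$. The lower bound used here is the standard statistical one \cite{NY,ABRW}.

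\begin{theorem}\label{stochastic}
(Linear speed-up with a nearly optimal number of scenarios). Let $1/n\le\eps\le1/20$ and $1\le K\le\sqrt n\,\eps^{-3/2}$. For problems (\ref{problem}) with $s=1$, a randomized feasible method reaches accuracy $\eps$ in $\tO(n/(\eps^2K))$ rounds on every convex body. On the cube, every such method needs at least $n/(20000\,\eps^2K)$ rounds.
\end{theorem}
\begin{proof}
For these $K$ the first term in Theorem~\ref{main} dominates, which gives the upper bound.

For the lower bound let $C=[0,1]^n$, let $\beta$ be uniform in $\{0,1\}^n$, and put $\gamma=5\eps\le1/4$. A scenario is a pair $(j,\zeta)$, where $j$ is a uniform index and the bit $\zeta$ equals $\beta_j$ with probability $1/2+\gamma$. Put $\phi(x,(j,\zeta))=|x_j-\zeta|$. Then
\[
f(x)-f^*=10\eps\,\|x-\beta\|_1/n .
\]
Give the method $Q$ complete scenarios. Changing one bit of $\beta$ changes their joint law by relative entropy
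\[
\frac Qn\,2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16Q\gamma^2}{n}.
\]
If $Q\le n/(20000\eps^2)$, Pinsker's inequality bounds the total variation distance by $1/10$. The output $x$ then satisfies $\E|x_j-\beta_j|\ge0.45$ for every $j$. But reaching accuracy $\eps$ would imply $\E\|x-\beta\|_1/n\le\frac23\cdot\frac1{10}+\frac13=0.4$, a contradiction.
\end{proof}

\section{Relation to exact penalty functions and to the Kirszbraun problem}\label{kirsz}

We now compare feasible methods with methods that may leave the feasible set. In this section $k=\lfloor\sqrt n/2\rfloor$, the exponent $q$ is fixed, and $n$ is large.

\begin{proposition}\label{unconstrained}
\cite[Theorem 2.2]{CGJS}. (Unconstrained parallel minimization). Let $P:\R^n\to\R$ be convex and $L$-Lipschitz in $\ell_\infty$, with a minimizer of Euclidean norm at most $R$. An $\eps$-minimizer of $P$ can be found in $\tO((LR/\eps)^{2/3})$ rounds with $\tO((LR/\eps)^2)$ subgradient queries. Here the hidden factors are polylogarithmic in $n$ and $LR/\eps$.
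\end{proposition}

\begin{theorem}\label{separation}
(The cost of evaluating only at feasible points). Consider the class of functions in Lemma~\ref{rounds} on the set $C_k$.

(a) If queries are allowed everywhere in $\R^n$, accuracy $1/4$ is reached in $\tO(n^{1/6})$ rounds with $\tO(\sqrt n)$ queries. A feasible method with at most $n^q$ processors needs $\Omega(\sqrt n/\ln n)$ rounds.

(b) Suppose that a rule assigns to the restriction $f|_{C_k}$ of each such function a convex extension $F$ to $\R^n$ that is $\Lambda$-Lipschitz in $\ell_\infty$, $\Lambda\ge1$. Suppose that a value and a subgradient of $F$ at any point are computed in $r$ rounds of at most $n^q$ feasible queries to $f$. Then, for an absolute $c$ and some $c'>0$ depending on $q$,
\[
r\,\Lambda^{2/3}\ge c'\,n^{1/3}/\ln^cn .
\]
\end{theorem}
\begin{proof}
Let $F$ be any convex $\Lambda$-Lipschitz extension of $f|_{C_k}$. Form the classical exact penalty
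\[
P(x)=F(x)+2\Lambda\min_{y\in C_k}\|x-y\|_\infty .
\]
It is convex and $3\Lambda$-Lipschitz. If $y\in C_k$ is nearest to $x$ in $\ell_\infty$, then $f(y)\le P(x)$. Hence $\min P=f^*$, and an approximate minimizer of $P$ yields one of $f$. Moreover, $|x|^2\le k$ on $C_k$. By Proposition~\ref{unconstrained}, accuracy $1/4$ is reached in $\tO(\Lambda^{2/3}k^{1/3})$ rounds with $\tO(\Lambda^2k)$ queries to $F$.

Taking $F=f$ gives the first claim of (a). The second is Lemma~\ref{rounds}.

In (b) we may assume $\Lambda\le n$, since $r\ge1$. Simulating the queries to $F$ gives a feasible method with polynomially many processors and $\tO(r\Lambda^{2/3}k^{1/3})$ rounds. By Lemma~\ref{rounds} this number is $\Omega(k/\ln n)$.
\end{proof}

\begin{remark}
A method that minimizes the projective penalty is a feasible method, so part (a) applies to it. Part (b) quantifies the comparison in \cite{Norkin} between this penalty and the Kirszbraun--McShane extension \cite{McShane}. The former is cheap but may lose convexity. The latter keeps convexity and the Lipschitz constant but is costly. In $\ell_\infty$, up to logarithms, every convex extension with bounded Lipschitz loss needs $n^{1/3}$ rounds per evaluation, and every convex extension computed in one round loses a factor $\sqrt n$.
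\end{remark}

\section{Discussion and conclusions}\label{concl}

At fixed accuracy, a bounded convex function on any convex body can be minimized with about $n$ feasible subgradients in about $\sqrt n$ rounds. In the worst case neither number can be reduced by more than logarithmic factors, as long as the number of processors is polynomial. Smoothing therefore yields a large speed-up without any extension of the objective. The restriction to feasible points nevertheless has a price, which on $C_k$ is the whole cube-root speed-up available to the classical penalty.

The results have several limitations. We do not obtain logarithmic dependence on $1/\eps$ for exact oracles, and we do not claim that the term $\sqrt{n/\eps}$ is optimal as $\eps\to0$. The lower bounds concern particular bodies, and others, such as the cube, admit fewer rounds. The objective and the feasible set must be convex. Finally, the isotropic position and the centers (\ref{potential}) are taken to be computed exactly. They require no calls to the objective, but their numerical approximation and the resulting running time are not analyzed here.

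\begin{thebibliography}{99}

\bibitem{ABRW} A. Agarwal, P. L. Bartlett, P. Ravikumar, M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. IEEE Trans. Inform. Theory 58 (2012).

\bibitem{BK} P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

\bibitem{BGP} G. Braun, C. Guzm\'an, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory 63 (2017).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

\bibitem{ReSQue} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS 2023.

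\bibitem{CGJS} D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. arXiv:2309.04643.

\bibitem{Cover} T. M. Cover. Universal portfolios. Math. Finance 1 (1991).

\bibitem{Cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML 2019.

\bibitem{DG} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.

\bibitem{DBW} J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim. 22 (2012).

\bibitem{GSL} G. Galvan, M. Sciandrone, S. Lucidi. A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. Comput. Optim. Appl. 80 (2021).

\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

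\bibitem{MG} D. Mart\'inez-Rubio, C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

\bibitem{McShane} E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40 (1934).

\bibitem{Milman} E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. arXiv:1402.0209.

\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994).

\bibitem{NY} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

\bibitem{NS} Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165 (2015).

\bibitem{Norkin} V. Norkin. The exact projective penalty method for constrained optimization. arXiv:2312.02094.

\bibitem{NPK} V. Norkin, A. Pichler, A. Kozyriev. Constrained global optimization by smoothing. arXiv:2308.08422.

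\bibitem{Sellke} M. Sellke. Chasing convex bodies optimally. SODA 2020.

\bibitem{Zangwill} W. I. Zangwill. Non-linear programming via penalty functions. Management Sci. 13 (1967).

\end{thebibliography}

\end{document}
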